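\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\opt}{\textsc{Opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}

\title{Generalization on Product Distributions by a Volume Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Huang, Tang, and Zhang (COLT 2021) proved that
$O\big(\frac{n}{\epsilon^2}\log\frac{n}{\epsilon}\log\frac{n}{\epsilon\delta}\big)$
samples suffice to learn any strongly monotone problem on an $n$-dimensional product distribution, by optimizing over the product of the empirical marginals.
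We give a short proof, in which one comparison of volumes in a simplex replaces both their confidence band and their Hellinger calculation.
The proof applies to the same algorithm and saves a logarithmic factor:
$\frac{16n}{\epsilon^2}\ln\frac{4n}{\epsilon\delta}$ samples are enough.
We also include short proofs, by standard methods, of their bound for finite domains and of the two matching lower bounds.
\end{abstract}

\section{Introduction}

\begin{quote}
\emph{When solving a given problem, try to avoid solving a more general problem as an intermediate step.}
\hspace*{\fill} --- Vapnik~\cite{Vapnik}
\end{quote}

\noindent
A seller designing an auction and a gambler deciding when to stop both optimize against independent random inputs.
If the input distributions are known only through samples, a natural plan is to replace each one by its empirical distribution and solve the resulting instance.
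The solution is called the \emph{product empirical reward maximizer} (PERM).
\emph{How many samples does the PERM need to come within $\epsilon$ of the optimum?}

Guo, Huang, Tang, and Zhang~\cite{GHTZ} gave two answers, neither of which involves the complexity of the hypothesis class.
If each of the $n$ inputs has at most $k$ values, $\tilde O(nk/\epsilon^2)$ samples suffice.
For arbitrary real inputs, $\tilde O(n/\epsilon^2)$ samples suffice if the problem is \emph{strongly monotone}, meaning that a hypothesis optimized for one distribution does not suffer when the inputs become stochastically larger.
The second theorem gives nearly tight bounds for single-item auctions and prophet inequalities, and underlies their bound for Pandora's problem.
It is our main subject.

\subsection{Generalization from Confidence Bands}

The product empirical distribution $\bE$ can be at total variation distance $1$ from the true distribution $\bD$.
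Following Guo, Huang, and Zhang~\cite{GHZ}, the proof in~\cite{GHTZ} therefore sandwiches $\bE$, in the sense of stochastic dominance, between two product distributions that are close to $\bD$.
A short chain of inequalities then gives the theorem.

Nearly all the work goes into the sandwich.
Bernstein's inequality and a union bound over quantiles first give a variance-dependent confidence band for each empirical CDF.
The edges of the band are then turned into distributions, and their Hellinger distance from the truth is estimated.
This estimate treats the truncated lower tail, the atom at the top, two ranges of a singular integral, and the interior atoms separately.

The shortest proofs that we know of all follow this route.
In recent work on semi-bandit learning, Hu and Ghuge~\cite{HG} import both the band and the Hellinger estimate from~\cite{GHTZ}, and Zhuo and Nagarajan~\cite{ZN} also work with a shift of the true CDF.

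\subsection{Our Contributions: a Sandwich from the Gaps between Samples}

A confidence band gives one sandwich that fits almost every sample.
That is more than the theorem requires, since the sandwich may depend on the sample.

We build it by reweighting the gaps between consecutive sample points.
In quantile space, the lengths of the $N$ gaps form a uniformly random point of a simplex.
A cyclic shift shows that at least a $1/N$ fraction of the same simplex consists of weights that give stochastic dominance.
A classical volume inequality shows that almost all of the simplex is close to any subset of that size.
The argument has no cases and evaluates no singular integral, and atoms need no special treatment.

\paragraph{Related Ideas in Previous Works.}
Strong monotonicity originates with Devanur, Huang, and Psomas~\cite{DHP}, and we keep the final chain of inequalities from~\cite{GHZ,GHTZ}.
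The cyclic shift is the cycle lemma of Dvoretzky and Motzkin~\cite{DM} and Spitzer~\cite{Spitzer}.
The volume inequality is the multiplicative form of the Pr\'ekopa--Leindler inequality~\cite{Uhrin,BL}.
Deducing concentration from such inequalities is a standard method of convex geometry; see Maurey~\cite{Maurey} and Arias-de-Reyna, Ball, and Villa~\cite{ABV}.
Sample-dependent envelopes of an empirical CDF are also familiar in statistics.
In particular, Groeneboom and Pyke~\cite{GP} analyzed the convex minorant of the uniform empirical CDF, whose slope has squared $L_2$ error of order $\frac{\log N}{N}$.
Our contribution is to combine the cycle lemma with the volume inequality to obtain the sandwich (Lemma~\ref{lem:gaps}).

\paragraph{Our Results.}
The new proof gives a stronger bound with explicit constants.

\begin{informal}
For every strongly monotone problem, the PERM computed from $\frac{16n}{\epsilon^2}\ln\frac{4n}{\epsilon\delta}$ samples is within $\epsilon$ of the optimum with probability at least $1-\delta$.
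\end{informal}

To cover both general results of~\cite{GHTZ} in full, we also prove their finite-domain bound (Section~\ref{sec:finite}) and their lower bounds (Appendix~\ref{app:lower}).
These two proofs use standard techniques.
Table~\ref{tab:summary} compares the upper bounds, with the usual convention $\epsilon,\delta\le\frac12$.
We assume no lemma of~\cite{GHTZ}, and Appendix~\ref{app:PL} reproduces the short proof of the Pr\'ekopa--Leindler inequality, so the main theorem can be checked from first principles.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & Guo et al.~\cite{GHTZ} & This paper \\
\hline
Finite domain (\S\ref{sec:finite})
 & $O\big(\frac{nk}{\epsilon^2}\log\frac1\delta\big)$
 & $\frac{4n}{\epsilon^2}\big(k+\ln\frac1\delta\big)$ \\
\hline
Strong monotonicity (\S\ref{sec:monotone})
 & $O\big(\frac{n}{\epsilon^2}\log\frac n\epsilon\log\frac{n}{\epsilon\delta}\big)$
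 & $\frac{16n}{\epsilon^2}\ln\frac{4n}{\epsilon\delta}$ \\
\hline
\end{tabular}
\caption{Numbers of samples that make the PERM $\epsilon$-optimal with probability $1-\delta$.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

\subsection{Model}

We work in the model of~\cite{GHTZ}.
The domain is $\bT=T_1\times\dots\times T_n$ with $T_i\subseteq\R$.
A \emph{problem} is a class $\cH$ of measurable functions $h:\bT\to[0,1]$, called hypotheses.
For a distribution $\bP$ on $\bT$, write $h(\bP)$ for the mean of $h$, and put $\opt(\bP)=\sup_{h\in\cH}h(\bP)$.

The learner sees $N$ independent samples from an unknown $\bD=D_1\times\dots\times D_n$.
Let $E_i$ be the empirical distribution of their $i$-th coordinates, and let $\bE=E_1\times\dots\times E_n$.
The PERM is the optimal hypothesis $h_{\bE}$ for $\bE$.
A hypothesis $h$ is an \emph{$\epsilon$-additive approximation} if $h(\bD)\ge\opt(\bD)-\epsilon$.
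Throughout, $0<\epsilon,\delta\le1$.

For distributions on $\R$, we write $P\succeq P'$, and say that $P$ \emph{dominates} $P'$, if the CDF of $P$ is everywhere at most that of $P'$.
Equivalently, $X\sim P$ and $X'\sim P'$ can be coupled so that $X\ge X'$.
Thus nondecreasing maps preserve dominance.
Product distributions are compared coordinate by coordinate.

\subsection{Metrics for Probability Distributions}

Let $P,P'$ have densities $p,p'$ with respect to a common measure.
Their \emph{total variation distance} and \emph{Hellinger affinity} are
\[
\TV(P,P')=\frac12\int|p-p'|,
\qquad
\rho(P,P')=\int\sqrt{pp'}.
\]
By Fubini's theorem, the affinity of two product distributions is the product of the affinities of their marginals.
We use the following textbook bound.

\begin{lemma}\label{lem:affinity}
If $h$ takes values in $[0,1]$, then
$|h(P)-h(P')|\le\TV(P,P')\le\sqrt{1-\rho(P,P')^2}$.
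\end{lemma}

\begin{proof}
The first inequality follows from $h(P)-h(P')=\int(h-\frac12)(p-p')$.
For the second, write $|p-p'|=|\sqrt p-\sqrt{p'}|\,(\sqrt p+\sqrt{p'})$.
Cauchy--Schwarz gives $\int|p-p'|\le\sqrt{(2-2\rho)(2+2\rho)}$.
\end{proof}

\subsection{Volume Inequality}

The Pr\'ekopa--Leindler inequality~\cite{Leindler,Prekopa} states that, for Borel functions $f,g,m:\R^d\to[0,\infty]$,
\begin{equation}\label{eq:PL}
f(s)g(t)\le m\Big(\frac{s+t}{2}\Big)^2\ \text{ for all } s,t
\qquad\Longrightarrow\qquad
\int f\int g\le\Big(\int m\Big)^2 .
\end{equation}
We need the following known consequence~\cite{Uhrin,BL}.

\begin{lemma}\label{lem:volume}
Let $K,L,M\subseteq(0,\infty)^d$ be bounded Borel sets such that
$(\sqrt{x_1z_1},\dots,\sqrt{x_dz_d})\in M$ for all $x\in K$ and $z\in L$.
Then $\vol(K)\vol(L)\le\vol(M)^2$.
\end{lemma}

\begin{proof}
Let $f(s)=e^{s_1+\dots+s_d}\,\mathbf 1_K(e^{s_1},\dots,e^{s_d})$, so that $\int f=\vol(K)$.
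Define $g$ from $L$ and $m$ from $M$ in the same way, and apply~\eqref{eq:PL}.
\end{proof}

\section{Problems with Finite Domain}\label{sec:finite}

On a finite domain, $\bE$ is itself close to $\bD$.
This section is independent of the next one.

\begin{theorem}\label{thm:finite}
Suppose $|T_i|\le k$ for all $i$, and $N\ge\frac{n}{\epsilon^2}\big(k+\ln\frac1\delta\big)$.
With probability at least $1-\delta$, every $h:\bT\to[0,1]$ satisfies $|h(\bD)-h(\bE)|\le\epsilon$.
The PERM is then a $2\epsilon$-additive approximation.
\end{theorem}

The proof bounds a mean and then uses bounded differences, as in the folklore argument for $n=1$; see Canonne~\cite{Canonne}.
The mean is bounded by the standard product formula for the $\chi^2$-divergence.
We use McDiarmid's inequality~\cite{McDiarmid}: if $Z$ is a function of $\ell$ independent variables, and changing any one of them changes $Z$ by at most $c$, then
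$\Pr[Z>\E Z+s]\le e^{-2s^2/(\ell c^2)}$ for $s\ge0$.

\begin{proof}
Discard values of probability zero, and let $Z=\TV(\bD,\bE)$.
By Cauchy--Schwarz,
\[
4Z^2\le\sum_{t\in\bT}\frac{(\bE(t)-\bD(t))^2}{\bD(t)}
=\prod_{i=1}^n\bigg(\sum_{a\in T_i}\frac{E_i(a)^2}{D_i(a)}\bigg)-1 .
\]
The factors are independent.
Since $NE_i(a)$ is binomial, the $i$-th factor has mean
$\sum_a\big(D_i(a)+\frac{1-D_i(a)}{N}\big)\le1+\frac kN$.
As $N\ge nk$, we get $4\,\E[Z^2]\le e^{nk/N}-1\le2nk/N$.

The samples consist of $nN$ independent entries.
Changing one entry moves mass at most $1/N$ in one marginal of $\bE$, so it changes $Z$ by at most $1/N$.
Hence, with probability at least $1-\delta$,
\[
Z\le\sqrt{\frac{nk}{2N}}+\sqrt{\frac{n\ln(1/\delta)}{2N}}
\le\sqrt{\frac{n(k+\ln(1/\delta))}{N}}\le\epsilon .
\]
Lemma~\ref{lem:affinity} gives the first claim.
For the second, $h_{\bE}(\bD)\ge h_{\bE}(\bE)-\epsilon\ge h(\bE)-\epsilon\ge h(\bD)-2\epsilon$ for every $h\in\cH$.
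\end{proof}

\section{Strongly Monotone Problems}\label{sec:monotone}

The marginals are now arbitrary. They may be unbounded and may have atoms.

\begin{definition}[Strong Monotonicity~\cite{DHP,GHTZ}]
A problem is \emph{strongly monotone} if each product distribution $\bP$ on $\bT$ has an optimal hypothesis $h_{\bP}$ such that, for every product distribution $\bP'\succeq\bP$ on $\bT$,
\[
h_{\bP}(\bP')\ge h_{\bP}(\bP)=\opt(\bP).
\]
\end{definition}

If there are several optimal hypotheses, $h_{\bP}$ denotes one with this property.
The definition implies $\opt(\bP')\ge\opt(\bP)$ whenever $\bP'\succeq\bP$.

\subsection{Sample Complexity Bound}

\begin{theorem}\label{thm:monotone}
For any strongly monotone problem and any $N\ge1$, with probability at least $1-\delta$,
\[
h_{\bE}(\bD)\ge\opt(\bD)-2\eta,
\qquad\text{where}\quad
\eta=\sqrt{\frac nN\ln\frac{2nN}{\delta}} .
\]
In particular, the PERM is an $\epsilon$-additive approximation with probability at least $1-\delta$ if
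\[
N\ge\frac{16n}{\epsilon^2}\ln\frac{4n}{\epsilon\delta}.
\]
The same holds if $D_1=\dots=D_n$ and every $E_i$ is the empirical distribution of one shared list of $N$ independent draws from this marginal.
\end{theorem}

The last sentence covers the i.i.d.\ variant stated in~\cite{GHTZ}.
The theorem rests on one fact about the uniform distribution, which we prove in Section~\ref{sec:gaps}.
We identify a density with its distribution.

\begin{lemma}\label{lem:gaps}
Let $G$ be the empirical distribution of $N$ independent uniform points in $(0,1)$, and let $r>0$.
With probability at least $1-Nr^{2N}$, there is a probability density $w$ on $(0,1)$ such that
\[
w\succeq G
\qquad\text{and}\qquad
\int_0^1\sqrt w\ge r .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:monotone}}

Let $Q_i:(0,1)\to\R$ be the quantile function of $D_i$.
It is nondecreasing and maps the uniform distribution to $D_i$.
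We may therefore generate the samples in coordinate $i$ by applying $Q_i$ to $N$ independent uniform points.
Let $G_i$ be the empirical distribution of these points, so that $Q_i$ maps $G_i$ to $E_i$.
In the i.i.d.\ variant, all coordinates use the same points.

Choose $r$ so that $Nr^{2N}=\frac{\delta}{2n}$, or equivalently $r^{2n}=e^{-\eta^2}$.
Apply Lemma~\ref{lem:gaps} to the points of each coordinate, and also to their reflections under $u\mapsto1-u$.
By a union bound, with probability at least $1-\delta$ there are densities
\[
\hat w_i\succeq G_i\succeq\check w_i\qquad(1\le i\le n),
\]
each of which has affinity at least $r$ with the uniform density.
Let $\hat D_i$ and $\check D_i$ be their images under $Q_i$.
These are distributions on $T_i$, and their products satisfy $\hat\bD\succeq\bE\succeq\check\bD$.

The densities $\prod_i\hat w_i$ and $\prod_i\check w_i$ have affinity at least $r^n$ with the uniform density on $(0,1)^n$.
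Moreover, $1-r^{2n}\le\eta^2$.
Applying Lemma~\ref{lem:affinity} to the function $h(Q_1(u_1),\dots,Q_n(u_n))$ gives
\begin{equation}\label{eq:close}
|h(\hat\bD)-h(\bD)|\le\eta
\quad\text{and}\quad
|h(\check\bD)-h(\bD)|\le\eta
\qquad\text{for all }h\in\cH .
\end{equation}
We conclude as in~\cite{GHTZ}:
\begin{align*}
h_{\bE}(\bD)
&\ge h_{\bE}(\hat\bD)-\eta && \text{(by \eqref{eq:close})}\\
&\ge\opt(\bE)-\eta && \text{(since $\hat\bD\succeq\bE$)}\\
&\ge\opt(\check\bD)-\eta && \text{(since $\bE\succeq\check\bD$)}\\
&\ge\opt(\bD)-2\eta . && \text{(by \eqref{eq:close})}
\end{align*}

For the sample bound, put $a=4n/\epsilon^2$.
The assumption on $N$ gives $N\ge2a\ln\frac{4an}{\delta}$, so
\[
a\ln\frac{2nN}{\delta}=a\ln\frac{4an}{\delta}+a\ln\frac{N}{2a}\le\frac N2+\frac N2=N .
\]
This says that $2\eta\le\epsilon$. \qed

\subsection{Reweighting the Gaps: Proof of Lemma~\ref{lem:gaps}}\label{sec:gaps}

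Sort the points as $u_1<\dots<u_N$, put $u_{N+1}=1$, and let $x_j=u_{j+1}-u_j$ for $1\le j\le N$.
The sorted points are uniformly distributed over $\{0<u_1<\dots<u_N<1\}$, and the map $u\mapsto x$ is affine and invertible.
Hence $x$ is uniformly distributed over the simplex
\[
S=\big\{z\in(0,\infty)^N:\|z\|_1\le1\big\}.
\]
We will weight the gaps by a vector from
\[
L=\Big\{z\in S:\ z_1+\dots+z_j\le\tfrac jN\|z\|_1\ \text{ for all }1\le j\le N\Big\}.
\]

\paragraph{Every vector in $L$ gives dominance.}
For $z\in L$, let $w_z$ be the density that spreads mass $z_j/\|z\|_1$ evenly over $[u_j,u_{j+1})$, for each $j$.
Its CDF vanishes below $u_1$.
On $[u_j,u_{j+1})$ its CDF is at most $j/N$, which is the value of the CDF of $G$ there.
Thus $w_z\succeq G$, and
\[
\int_0^1\sqrt{w_z}=\sum_{j=1}^N\sqrt{\frac{x_jz_j}{\|z\|_1}}\ \ge\ \sum_{j=1}^N\sqrt{x_jz_j}.
\]
The required density therefore exists unless $x$ lies in
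\[
K=\Big\{y\in S:\ \sum_{j=1}^N\sqrt{y_jz_j}\le r\ \text{ for all }z\in L\Big\}.
\]
Both $K$ and $L$ are relatively closed in $S$, and hence Borel.

\paragraph{The set $L$ is large.}
Given $z\in S$, extend it periodically and put $s_j=z_1+\dots+z_j-\frac jN\|z\|_1$.
The sequence $s_j$ has period $N$, so it attains its maximum at some index $p$.
Then $s_{p+j}-s_p\le0$ for all $j$, which says that $(z_{p+1},\dots,z_{p+N})\in L$.
The $N$ cyclic shifts of $L$ thus cover $S$, and $\vol(L)\ge\vol(S)/N$.

\paragraph{The set $K$ is small.}
By the definition of $K$, the coordinatewise geometric mean of any $y\in K$ and $z\in L$ lies in $rS$.
Lemma~\ref{lem:volume} gives $\vol(K)\vol(L)\le r^{2N}\vol(S)^2$.
Therefore
\[
\Pr[x\in K]=\frac{\vol(K)}{\vol(S)}\le r^{2N}\,\frac{\vol(S)}{\vol(L)}\le Nr^{2N}.
\]
This proves the lemma. \qed

\subsection{Applications}

Single-item revenue maximization~\cite{DHP} and the prophet inequality problem~\cite{GHTZ} are known to be strongly monotone.
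For values in $[0,1]$, Theorem~\ref{thm:monotone} thus applies to the empirical Myerson auction and to the empirically optimal stopping thresholds.
In both cases it removes a factor $\log\frac n\epsilon$ from the bound stated in~\cite{GHTZ}.

\section{Future Directions}

\paragraph{The Remaining Logarithm.}
For constant $\delta$, Theorem~\ref{thm:monotone} exceeds the lower bound of Appendix~\ref{app:lower} by a factor of order $\log\frac n\epsilon$.
We do not know whether the PERM needs such a factor on some strongly monotone problem.

\paragraph{Partial Feedback.}
The semi-bandit algorithms of~\cite{HG,ZN} shift the empirical distribution to obtain optimism.
Our sandwich depends on the unknown quantile functions and serves only in the analysis.
It would be interesting to find an equally short analysis of an optimistic estimator.

\appendix

\section{Lower Bounds}\label{app:lower}

Guo et al.~\cite{GHTZ} prove the $\Omega(nk/\epsilon^2)$ bound by a hypercube argument in the style of Assouad~\cite{Assouad}.
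They take the $\Omega(n/\epsilon^2)$ bound for strongly monotone problems from the auction lower bound of~\cite{GHZ}.
A small change to their hypercube construction gives both bounds at once.

\begin{theorem}
Let $n(k-1)\ge2$ and $\epsilon\le\frac1{11}$.
There is a problem on $\{0,\dots,k-1\}^n$ for which every algorithm using $N\le\frac{nk}{6000\epsilon^2}$ samples has expected additive error greater than $\epsilon$ on some product distribution.
For $k=2$, the problem is strongly monotone.
\end{theorem}

\begin{proof}
Put $\gamma=11\epsilon$ and $m=\lfloor n(k-1)/2\rfloor\ge nk/6$, so that $N\le m/(8\gamma^2)$.
Choose $2m$ distinct vectors that each have exactly one nonzero coordinate, and label them $t^{j,s}$ with $1\le j\le m$ and $s=\pm1$.
For $v\in\{\pm1\}^m$, let $h_v(t)=1$ if $t$ has at least two nonzero coordinates or equals some $t^{j,v_j}$, and let $h_v(t)=0$ otherwise.
These are the hypotheses.
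For $k=2$ each $h_v$ is nondecreasing, so the problem is strongly monotone.

Define $\bD^v$ by normalizing the following weights in each coordinate.
The value $0$ has weight $1$.
The nonzero entry of $t^{j,s}$ has weight $(1+sv_j\gamma)/(2m)$ in its coordinate.
Any other value has weight $0$.
The weights of the nonzero values sum to $1$ over all coordinates, so $\bD^v(0)\ge1/e$.
Writing $d$ for Hamming distance,
\begin{equation}\label{eq:loss}
h_v(\bD^v)-h_{v'}(\bD^v)=\bD^v(0)\,\frac{\gamma\,d(v,v')}{m}\ge\frac{\gamma\,d(v,v')}{em}.
\end{equation}

Suppose $v$ and $v'$ differ in one bit.
Let $a_i$ and $b_i$ be the vectors of square roots of their weights in coordinate $i$, and let $\rho_i=\rho(D_i^v,D_i^{v'})$.
Both vectors have norm at least $1$, and $\rho_i$ is the cosine of the angle between them.
Hence $2(1-\rho_i)\le\|a_i-b_i\|_2^2$.
Only two weights differ, so
\[
\sum_i(1-\rho_i)\le\frac{(\sqrt{1+\gamma}-\sqrt{1-\gamma})^2}{2m}\le\frac{\gamma^2}{m}.
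\]
The two laws of the $N$ samples thus have squared affinity $\prod_i\rho_i^{2N}\ge1-2N\gamma^2/m\ge\frac34$.
By Lemma~\ref{lem:affinity}, their total variation distance is at most $\frac12$.
For uniformly random $v$, any algorithm therefore gets each bit wrong with probability at least $\frac14$.
By~\eqref{eq:loss}, its expected error, averaged over $v$, is at least $\gamma/(4e)>\epsilon$.
\end{proof}

\section{The Pr\'ekopa--Leindler Inequality: Proof of~\eqref{eq:PL}}\label{app:PL}

This is the classical proof; see the survey of Gardner~\cite{Gardner}.
We use the convention $0\cdot\infty=0$.

Let $d=1$, and assume that neither $f$ nor $g$ is identically zero.
By truncation, monotone convergence, and rescaling, we may assume $\sup f=\sup g=1$.
Fix $0<a<1$, and take nonempty compact sets $A\subseteq\{f>a\}$ and $B\subseteq\{g>a\}$.
The set $\{m>a\}$ contains $\frac12(A+\min B)$ and $\frac12(\max A+B)$, which share only one point.
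Taking the supremum over $A$ and $B$ gives
\[
\vol\{m>a\}\ge\tfrac12\vol\{f>a\}+\tfrac12\vol\{g>a\}.
\]
Integrating over $a\in(0,1)$ yields $\int m\ge\frac12\big(\int f+\int g\big)\ge\big(\int f\int g\big)^{1/2}$.

For $d>1$, integrate out the last coordinate of $f$, $g$, and $m$.
By the case $d=1$, the resulting functions satisfy the hypothesis of~\eqref{eq:PL} on $\R^{d-1}$.
Induction completes the proof. \qed

\end{document}
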